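# How Many Inner Rounds Does Hierarchical CoCoA Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of hierarchical CoCoA, the nested training scheme behind Snap ML. Between two rounds of communication across nodes, the scheme runs $t_2$ rounds among the $L$ GPUs of each node, and every GPU solves its subproblem $\theta$-approximately. Writing $\rho=\sqrt{1-\theta}$, we prove that on general convex problems the scheme attains a fraction $\Theta(\min\{1,\rho\ln(1+\rho t_2/L)\})$ of the speed guaranteed by exact node solves. We give a matching pair of bounds for strongly convex problems as well. The published rates lack the logarithm and fail by an unbounded factor as $\theta\to1$. We also identify the limiting constant: on ill-conditioned problems, a fraction $1-\delta$ of the exact speed takes $\exp((1+o(1))\ln(1/\delta)/\rho)$ inner rounds. Finally, we show that if the nodes synchronize at random times, $O(L/\rho^2)$ inner rounds suffice for a constant fraction.

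## 1 Introduction

Communication within a node of a cluster is usually much cheaper than communication between nodes. Hierarchical methods exploit this by letting the GPUs of a node exchange many updates before the node uses the network. The hope is that enough cheap rounds turn a group of weak local solvers into one accurate solver for the node. We ask how many rounds are enough. The closest existing analyses, and their limitations, are the following.

*Snap ML* [1] introduced the nested form of CoCoA [2]. Its rates say that about $L/(1-\theta)$ inner rounds suffice, whatever the conditioning of the problem. They rest on a linear rate for the inner level, which is also used in the analysis of SySCD [3]. We will see that this inner rate does not hold.

*Recursive analyses* apply a linear rate at each level. Cho, Lai and Xu [4] do this for dual coordinate ascent on trees, and Lee and Wright [5] use it for inexact quadratic approximation methods. The argument needs strong convexity. In our setting it guarantees a gain over a single inner round only once $t_2$ is comparable to the condition number.

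*Gradient sliding* [6] separates the numbers of outer and inner steps without strong convexity. However, it averages the inner iterates and takes exact proximal steps, so it does not cover the scheme of [1].

*Performance estimation* led Barré, Taylor and Bach [7] to observe numerically, without proof, a rate $N^{-\sqrt{1-\sigma^2}}$ for $N$ proximal steps with relative error $\sigma$. Their method has one level and a different error criterion, but an exponent of the same form appears in our results.

We consider generalized linear models

$$\min_\alpha\; F(\alpha):=f(A\alpha)+\sum_i g_i(\alpha_i),\tag{1}$$

where $f$ is convex and $\beta$-smooth and the $g_i$ are closed and convex.

**Contributions.**

- We prove upper and lower bounds for hierarchical CoCoA that match up to absolute constants, for both general and strongly convex $g_i$. They confirm the order of the rates in [1] when $\theta$ is bounded away from $1$, and disprove those rates in general.
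- We compute the exact limiting efficiency of the scheme for weak solvers. The number of inner rounds it needs is exponential in $1/\sqrt{1-\theta}$.
- We show that triggering the outer communication by a coin flip removes this exponential, with the same subproblems and solvers.

## 2 Scheme Overview

The columns of $A$ are split among $K$ nodes, and within each node among $L$ GPUs. We write $d_{[k]}$ and $d_{[k,\ell]}$ for a vector $d$ with all entries outside node $k$, respectively GPU $(k,\ell)$, set to zero. We use the damping parameters $\sigma=K$ and $\bar\sigma=L$, as in the main rate of [1].

*Level 1.* An outer round starts at a point $x$ and forms the model

$$G(y)=f(Ax)+\nabla f(Ax)^\top A(y-x)+\frac{K\beta}{2}\sum_k\|A(y-x)_{[k]}\|^2+\sum_i g_i(y_i),$$

which separates across nodes.

*Level 2.* Starting from $y_0=x$, the nodes run $t_2$ inner rounds. In round $j$, GPU $(k,\ell)$ chooses an update $d$ of its own coordinates $I_{k,\ell}$ for the subproblem

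$$P(d)=\big[\nabla f(Ax)+K\beta A(y_j-x)_{[k]}\big]^\top Ad+\frac{KL\beta}{2}\|Ad\|^2+\sum_{i\in I_{k,\ell}} g_i\big((y_j+d)_i\big).\tag{2}$$

The update must be *$\theta$-approximate* for a given $\theta\in[0,1)$:

$$P(d)-\min P\le\theta\,\big(P(0)-\min P\big).\tag{3}$$

Adding all updates to $y_j$ gives $y_{j+1}$. The next outer round starts at $y_{t_2}$.

### 2.1 Worst-Case Rates

Let $\varepsilon_t$ be the suboptimality after $t$ outer rounds, and put $c_A=\|A\|^2$ and $M=K\beta c_A$. We treat two cases.

- **(B)** $\|\alpha\|\le R$ whenever $F(\alpha)<\infty$.
- **(S)** Each $g_i$ is $\mu$-strongly convex, and $\kappa:=M/\mu\ge2$.

With $\rho=\sqrt{1-\theta}$, define

$$\varphi=\min\Big\{1,\ \rho\ln\Big(1+\frac{\rho t_2}{L}\Big)\Big\},\qquad \varphi_\kappa=\min\Big\{1,\ \rho\ln\Big(1+\frac{\rho t_2}{L}\Big)+\frac{\rho^2t_2}{L\kappa}\Big\}.$$

**Theorem 1.** *Suppose (3) holds, possibly only in expectation given the past. After $t_1$ outer rounds,*

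$$\mathbb E\,\varepsilon_{t_1}\le\max\Big\{\frac{128\,MR^2}{\varphi\,t_1},\ e^{-\varphi t_1/16}\varepsilon_0\Big\}\ \text{ under (B)},\qquad \mathbb E\,\varepsilon_{t_1}\le e^{-\varphi_\kappa t_1/(72\kappa)}\varepsilon_0\ \text{ under (S)}.$$

**Theorem 2.** *Let $K,L\ge2$ and $\kappa\ge2$, and let $\theta,t_2,\beta,c_A,R$ be arbitrary. There is a box-constrained quadratic problem satisfying (B) and (S), with $\varepsilon_0=MR^2/(4\kappa)$, and a run satisfying (3) such that*

$$\varepsilon_{t_1}\ge e^{-111\,\varphi_\kappa t_1/\kappa}\,\varepsilon_0\quad\text{for all }t_1.$$

*If $t_1\ge\rho^2t_2/(L\varphi^2)$, the choice $\kappa=120\,\varphi t_1$ gives $\varepsilon_{t_1}\ge MR^2/(1400\,\varphi t_1)$.*

The logarithm comes from directions in which the updates of different GPUs cancel. The model $G$ is almost flat there, while each GPU sees large curvature, so (3) demands very little progress. A weak solver can follow a level set of $G$ into flatter and flatter directions and return just before the nodes communicate. Doubling the length of this excursion forces it to close only a further fraction $O(\rho)$ of the gap in $G$. Hardy's inequality shows that no excursion is cheaper.

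For weak solvers we can also find the constant. Let $W(\kappa)$ be the supremum of $\varepsilon_1/\varepsilon_0$ over all problems satisfying (S) with this $\kappa$, all starting points, and all updates satisfying (3). Define the *efficiency*

$$\mathcal E(\theta,t_2)=\liminf_{\kappa\to\infty}\ \frac\kappa2\,\big(1-W(\kappa)\big).$$

With this normalization, minimizing $G$ exactly has efficiency $1$ (Remark 2).

**Theorem 3.** *Fix $K\ge1$ and $L\ge2$. Let $\theta\to1$, and let $t_2\ge2$ vary so that $\rho\ln t_2\to\Lambda\in[0,\infty)$. Then*

$$\mathcal E(\theta,t_2)\to1-e^{-\Lambda}.$$

*In particular, for fixed $\delta\in(0,1)$, the least $t_2\ge2$ with efficiency at least $1-\delta$ is $\exp\big((1+o(1))\ln(1/\delta)/\sqrt{1-\theta}\big)$.*

## 3 Randomized Synchronization

The excursion above has to end at the right moment, which suggests making that moment unpredictable. We borrow the coin flip of loopless variance reduction [8, 9] and ProxSkip [10]. Before each inner round, the nodes flip a common coin. With probability $1/t_2$ they communicate and rebuild $G$ at the current point. The solvers may see past coin flips but not future ones.

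**Theorem 4.** *Let $T=2t_2+L/\rho^2$, and suppose (3) holds in conditional expectation. After $N$ inner rounds of the randomized scheme, the suboptimality $\varepsilon$ of the current point satisfies*

$$\mathbb E\,\varepsilon\le\max\Big\{\frac{16\,MR^2\,T}{N},\ e^{-N/(4T)}\varepsilon_0\Big\}\ \text{ under (B)},\qquad \mathbb E\,\varepsilon\le e^{-N/(4\kappa T)}\varepsilon_0\ \text{ under (S)}.$$

For $N=t_1t_2$ the expected number of outer rounds is $t_1$. If $t_2\ge L/\rho^2$, then $N/T\ge t_1/3$, which gives the rates of exact node solves up to constants.

## 4 Comparison with the Published Rates

*Convergence.* Let $\psi=1-(1-\rho^2/L)^{t_2}$. The main rate of [1] is $\mathbb E\,\varepsilon_{t_1}\le4MR^2/(\psi t_1)$, and its linear rate implies $\mathcal E\ge\psi/2$.

The quantities $\psi$ and $\varphi$ have the same order if $t_2\le L/\rho$ or if $\rho$ is bounded below. For $t_2=\lceil L/\rho^2\rceil$, however, $\psi\ge1-1/e$ while $\varphi\le\rho\ln(1+2/\rho)$. Theorems 2 and 3 then contradict both rates by an unbounded factor as $\theta\to1$. As an example, take $\theta=0.999$, $L=2$ and $t_2=10^4$. The linear rate would give $\mathcal E>0.49$, whereas the instance of Appendix C.2 gives $\mathcal E<0.32$.

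The gap in the proof is in [1, Appendix B.1], where an upper bound of the form $\|Ad\|^2\le c_A\|d\|^2$ is applied to a term with a negative sign. Since $t_2/T\ge\psi/3$, Theorem 4 recovers the order of both rates for the randomized scheme.

*Cost.* Let an outer communication cost $c_1$ and an inner round cost $c\le c_1$, computation included. As a function of $t_2$, $\varphi$ is concave and nondecreasing and vanishes at zero. Hence $t_2=\lceil c_1/c\rceil$ is optimal up to a constant factor. Under (B), the cost of reaching a small error $\varepsilon$ is

$$\Theta\Big(\frac{MR^2}{\varepsilon}\Big[c_1+\frac{c_1}{\rho\ln(1+\rho c_1/(Lc))}\Big]\Big)\quad\text{and}\quad O\Big(\frac{MR^2}{\varepsilon}\Big[c_1+\frac{Lc}{\rho^2}\Big]\Big)$$

for the fixed and the randomized schedule respectively.

*Scope.* Our lower bounds use adversarial solvers that satisfy (3). They show what can be guaranteed from (3) alone. They do not show that the coordinate descent solvers of [1, 3] behave this way, and they do not affect the experiments reported there.

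## 5 Conclusions

We have determined how much inner rounds can compensate for weak local solvers in hierarchical CoCoA. The guaranteed benefit grows linearly up to $t_2\approx L/\sqrt{1-\theta}$ and, on ill-conditioned problems, only logarithmically after that. A fixed schedule therefore needs exponentially many inner rounds to match exact node solves up to a constant. A random schedule needs $O(L/(1-\theta))$.

## References

[1] C. Dünner, T. Parnell, D. Sarigiannis, N. Ioannou, A. Anghel, G. Ravi, M. Kandasamy, H. Pozidis. Snap ML: A hierarchical framework for machine learning. NeurIPS, 2018. arXiv:1803.06333.

[2] V. Smith, S. Forte, C. Ma, M. Takáč, M. I. Jordan, M. Jaggi. CoCoA: A general framework for communication-efficient distributed optimization. JMLR, 2018. arXiv:1611.02189.

[3] N. Ioannou, C. Mendler-Dünner, T. Parnell. SySCD: A system-aware parallel coordinate descent algorithm. NeurIPS, 2019. arXiv:1911.07722.

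[4] M. Cho, L. Lai, W. Xu. Distributed dual coordinate ascent in general tree networks and communication network effect on synchronous machine learning. arXiv:1703.04785.

[5] C.-p. Lee, S. J. Wright. Inexact successive quadratic approximation for regularized optimization. arXiv:1803.01298.

[6] G. Lan. Gradient sliding for composite optimization. Mathematical Programming, 2016.

[7] M. Barré, A. Taylor, F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041.

[8] T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NeurIPS, 2015.

[9] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. arXiv:1901.08689.

[10] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.

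[11] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.

## A Convergence Analysis

### A.1 Preliminaries

Write $m=t_2$, and let $\alpha^\star$ minimize $F$. Define

$$Q_1(d)=K\beta\sum_k\|Ad_{[k]}\|^2,\qquad Q_2(d)=KL\beta\sum_{k,\ell}\|Ad_{[k,\ell]}\|^2.$$

By Cauchy–Schwarz, $\beta\|Ad\|^2\le Q_1(d)\le Q_2(d)$. Also $Q_1(d)\le M\|d\|^2$ and $Q_2(d)\le LM\|d\|^2$. Thus $|d|^2:=Q_2(d)-Q_1(d)$ defines a seminorm, whose bilinear form we denote by $\langle\cdot,\cdot\rangle$.

**Inner rounds.** Up to a constant, the subproblems (2) sum to $G(z)+\frac12|z-y_j|^2$, where $z$ is the updated point. Let

$$\hat G(y)=\min_z\Big\{G(z)+\tfrac12|z-y|^2\Big\},\qquad \Gamma(y)=G(y)-\hat G(y)\ge0.$$

Summing (3) over the GPUs gives

$$G(y_j)-G(y_{j+1})\ge\tfrac12|y_{j+1}-y_j|^2+\rho^2\,\Gamma(y_j).\tag{4}$$

For randomized solvers, (4) holds in conditional expectation. For $w\in\operatorname{dom}F$ and $s\in[0,1]$, the choice $z=y+s(w-y)$ gives

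$$\Gamma(y)\ge s\big(G(y)-G(w)\big)-\tfrac{s^2}2|w-y|^2.\tag{5}$$

**Model error.** We have $G=F+B$, where

$$B(y)=\tfrac12Q_1(y-x)-\big[f(Ay)-f(Ax)-\nabla f(Ax)^\top A(y-x)\big].$$

Smoothness and convexity of $f$ give $0\le B(y)\le\frac M2\|y-x\|^2$. The bracket is convex in $y$, so

$$B(z)\le B(y)+\nabla B(y)^\top(z-y)+\tfrac12Q_1(z-y).$$

Taking $z=y-\nabla B(y)/M$ and using $B(z)\ge0$ shows $\|\nabla B(y)\|^2\le2MB(y)$. Hence

$$B(z)\le B(y)+\sqrt{2MB(y)}\,\|z-y\|+\tfrac12Q_1(z-y).\tag{6}$$

We also use the following standard recursion.

**Lemma 1.** *Let $q\in(0,1]$ and $C>0$. If $a_t\ge0$ and $a_{t+1}\le(1-\tau)a_t+C\tau^2$ for all $t$ and all $\tau\in[0,q]$, then $a_t\le\max\{8C/t,\ e^{-qt/4}a_0\}$.*

*Proof.* The sequence is nonincreasing, and we may assume it is positive. If $a_i\ge2Cq$, then $\tau=q$ gives $a_{i+1}\le(1-q/2)a_i$. Otherwise $\tau=a_i/(2C)$ gives $1/a_{i+1}\ge1/a_i+1/(4C)$. One of the two cases occurs in at least half of the first $t$ steps. ∎

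### A.2 Proof of Theorem 1

**Lemma 2.** *Fix $x$. For every $w\in\operatorname{dom}F$,*

$$\mathbb E\,F(y_m)\le(1-q)F(x)+q\big(F(w)+M\|w-x\|^2\big)\tag{7}$$

*holds with $q=\varphi/4$. Under (S) it also holds with $q=\varphi_\kappa/9$.*

*Proof.* By (4), $\mathbb E\,G(y_j)$ is nonincreasing in $j$. Since $G\ge\min F$, all expectations below are finite. Moreover $\mathbb E\,F(y_m)\le F(x)$, so if (7) holds for some $q$, it holds for every smaller $q\ge0$.

Set $s_j=1/(3(L+\rho j))$ and

$$S=\rho^2\sum_{j=0}^{m-1}s_j\ \ge\ \frac\rho3\ln\Big(1+\frac{\rho m}L\Big).$$

Insert (5) with $s=s_j$ into (4), and use $\frac12|w-y_j|^2\le|w-x|^2+|y_j-x|^2$. Summing over $j$, with $s_j\le1/(3L)$, gives

$$G(x)-\mathbb E\,G(y_m)\ge S\big(\mathbb E\,G(y_m)-G(w)\big)-\frac S{3L}|w-x|^2+\mathbb E\Big[\frac12\sum_j|y_{j+1}-y_j|^2-\sum_j\rho^2s_j^2|y_j-x|^2\Big].$$

Hardy's inequality [11] states that $\sum_{j\ge1}j^{-2}(b_1+\dots+b_j)^2\le4\sum_jb_j^2$ for $b_j\ge0$. Take $b_j=|y_j-y_{j-1}|$. Since $\rho^2s_j^2\le1/(9j^2)$ for $j\ge1$, the last bracket is nonnegative. Therefore

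$$\mathbb E\,G(y_m)\le\frac{G(x)}{1+S}+\frac S{1+S}\Big(G(w)+\frac{|w-x|^2}{3L}\Big).$$

Now use $F\le G$, $G(x)=F(x)$, $G(w)\le F(w)+\frac M2\|w-x\|^2$ and $|w-x|^2\le LM\|w-x\|^2$. This gives (7) with $q=S/(1+S)\ge\varphi/4$.

Under (S), the model $G$ is $\mu$-strongly convex. Applying (5) with $w=\arg\min G$ and $s=1/(2L\kappa)$ gives $\Gamma(y)\ge(G(y)-\min G)/(4L\kappa)$. By (4), inequality (7) then also holds with

$$q=1-e^{-\rho^2m/(4L\kappa)}\ge\tfrac15\min\{1,\rho^2m/(L\kappa)\}.$$

The larger of the two values of $q$ is at least $\varphi_\kappa/9$. ∎

**End-to-end rate.** Take $w=x+\lambda(\alpha^\star-x)$ in (7), with $\lambda\in[0,1]$. The conditional expectation of $\varepsilon_{t+1}$ is at most

$$(1-q\lambda)\varepsilon_t+q\lambda^2M\|\alpha^\star-x\|^2.$$

Under (B), apply Lemma 1 to $\mathbb E\,\varepsilon_t$ with $\tau=q\lambda$, $q=\varphi/4$ and $C=4MR^2/q$. Under (S), use $\|\alpha^\star-x\|^2\le2\varepsilon_t/\mu$ and $\lambda=1/(4\kappa)$. Each round then contracts the expected error by $1-q/(8\kappa)=1-\varphi_\kappa/(72\kappa)$. ∎

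## B Lower Bound

We prove Theorem 2 with a dual ridge regression problem restricted to a box.

**Instance.** Put $\nu=\kappa/2\ge1$ and $n=\lfloor\log_2(1+\nu)\rfloor$, and let

$$h_i=2^i\,\frac{1+L\nu/2}{1+\nu},\qquad 0\le i\le n.$$

Then $h_0\ge\max\{1,L/4\}$ and $L\kappa/8\le h_n\le1+L\nu/2$.

Only the four GPUs $(k,\ell)\in\{1,2\}^2$ hold data. Let $e_0,\dots,e_n$ be the standard basis. GPU $(k,\ell)$ has the columns $(-1)^ka_0e_0$ and $(-1)^\ell a_ie_i$ for $1\le i\le n$, where

$$a_0^2=\frac{c_A}4,\qquad a_i^2=\frac{\mu(h_i-1)}{KL\beta}\le\frac{c_A}4,\qquad\mu=\frac M\kappa.$$

The rows of $A$ have disjoint supports, so $\|A\|^2=c_A$.

Let $f(v)=\frac\beta2\|v\|^2$ and $b=R/\sqrt8$. On each of the four GPUs, the variables $\xi\in\mathbb R^{n+1}$ have the regularizer $\frac\mu2\|\xi-be_0\|^2$, restricted to

$$0\le\xi_0\le b,\qquad -\frac b{\sqrt{1+\nu}}\le\xi_i\le\frac b{\sqrt{1+\nu}}\quad(i\ge1).$$

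On this box $\|\alpha\|^2\le8b^2=R^2$. The run starts at zero, and all four GPUs always hold the same $\xi$, so $A\alpha=0$ throughout. The minimum of $F$ is $0$, attained at $\xi=be_0$. Thus $\varepsilon_0=2\mu b^2=MR^2/(4\kappa)$.

**Subproblems.** Suppose an outer round starts at $\xi=x_0e_0$ with $0\le x_0<b$. Set $\xi^\circ=x_0+(b-x_0)/(1+\nu)$, and use the coordinates

$$z_0=\sqrt{1+\nu}\,(\xi^\circ-\xi_0),\qquad z_i=\xi_i\quad(i\ge1).$$

The first term of (2) equals $\mu\nu(\xi_0-x_0)d_0$. Hence a step $z\mapsto z+\zeta$ changes $P$ by $\mu\big(z^\top\zeta+\frac12\sum_ih_i\zeta_i^2\big)$. The box can only increase $\min P$, so a feasible step satisfies (3) whenever

$$z^\top\zeta+\frac12\sum_ih_i\zeta_i^2\le-\frac{\rho^2}2\sum_i\frac{z_i^2}{h_i}.\tag{8}$$

We use two kinds of step. Each multiplies $\|z\|$ by a factor $1-a$, and we call $a$ its *loss*.

*Rest.* If $z$ lies on axis $i$, multiply it by $1-\rho^2/h_i$. This satisfies (8) because $\rho\le1$.

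*Turn.* Suppose $\rho^2\le1/8$ and $z\in\operatorname{span}(e_i,e_{i+1})$. Rotate $z$ in this plane by an angle of at most $\rho/h_i$, and multiply it by $1-a$ with $a=2\rho^2/h_i$. Then $z^\top\zeta\le-a\|z\|^2$ and $\|\zeta\|^2\le(a^2+\rho^2/h_i^2)\|z\|^2$. Since $h_{i+1}=2h_i$, the left side of (8) is at most

$$\frac{\rho^2}{h_i}\,(-1+4\rho^2)\,\|z\|^2\le-\frac{\rho^2}{2h_i}\|z\|^2,$$

so (8) holds. A quarter turn between axes $i$ and $i+1$ takes $\lceil\pi h_i/(2\rho)\rceil\le2h_i/\rho$ steps. Its total loss is at most $4\rho$.

**One outer round.** First let $\rho^2\le1/8$, and put

$$X=\frac{\rho m}{4h_0}\le\frac{\rho m}L,\qquad r=\min\{n,\lfloor\log_2(1+X)\rfloor\}.$$

The vector $z$ starts on axis $0$. Turn it through the positive axes $1,\dots,r$, rest there, and turn it back along the same route. The turns take at most $4h_0(2^r-1)/\rho\le m$ steps. We choose the length of the rest so that the total is exactly $m$.

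The turns lose at most $8\rho r$, and the rest loses at most $\rho^2m/h_r$. If $r=n$, the latter is at most $8\rho^2m/(L\kappa)$. Otherwise it equals $4\rho X/2^r\le8\rho X/(1+X)\le8\rho\ln(1+X)$. So the round multiplies $z$ by $1-\lambda$, where $\lambda\in[0,1]$ is at most the total loss. Since $8/\ln2+8<20$,

$$\lambda\le20\,\varphi_\kappa.\tag{9}$$

If $\rho^2>1/8$, rest on axis $0$ throughout. Then $\lambda\le\min\{1,4\rho^2m/L\}$. For $\rho m\le L$, this gives (9) because $\ln(1+v)\ge v\ln2$ on $[0,1]$. For $\rho m>L$, the right side of (9) exceeds $1$.

In both cases $z$ stays nonnegative and its norm never increases, so all steps are feasible.

**End-to-end rate.** The round ends on axis $0$ and multiplies $b-x_0$ by $1-\lambda/(1+\nu)$. We repeat it in every outer round. Using $1-v\ge4^{-v}$ on $[0,\frac12]$,

$$\varepsilon_{t_1}=\Big(1-\frac\lambda{1+\nu}\Big)^{2t_1}\varepsilon_0\ge e^{-111\,\varphi_\kappa t_1/\kappa}\,\varepsilon_0.$$

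Now let $t_1\ge\rho^2m/(L\varphi^2)$ and $\kappa=120\,\varphi t_1$. Since $\varphi\le\rho^2m/L$, we have $\kappa\ge120$. Also $\varphi_\kappa\le\frac{121}{120}\varphi$. Hence $\varepsilon_{t_1}\ge\varepsilon_0/e\ge MR^2/(1400\,\varphi t_1)$. ∎

**Remark 1.** Give every GPU one more column, equal to a common small multiple of a new basis vector, and fix its variable at zero. The run is unchanged, and $\sigma=K$, $\bar\sigma=L$ become the smallest damping parameters allowed in [1].

## C Limiting Efficiency

We prove the two inequalities in Theorem 3 separately.

### C.1 Guaranteed Progress

The following lemma makes no assumption on the step from $y$ to $y'$. We can therefore apply it both forwards and backwards in time.

**Lemma 3.** *For $y,y',w\in\operatorname{dom}F$, $s>0$ and $p\in[0,1]$,*

$$\frac{s\,|y'-w|^2}{2(1+s)}+ps\big(G(y)-G(w)\big)\le\frac s2|y-w|^2+\frac12|y'-y|^2+p(p+s)\Gamma(y)+p\big(\hat G(y')-\hat G(y)\big).$$

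*Proof.* Let $\hat y$ attain the minimum in $\hat G(y)$, and put $\gamma=y-\hat y$. Optimality of $\hat y$ gives, for all $z$,

$$G(z)\ge G(\hat y)+\langle\gamma,z-\hat y\rangle=\hat G(y)+\langle\gamma,z-y\rangle+\tfrac12|\gamma|^2.$$

Taking $z=y$ and $z=w$ yields

$$\tfrac12|\gamma|^2\le\Gamma(y),\qquad\langle\gamma,y-w\rangle\ge G(y)-G(w)-\Gamma(y)+\tfrac12|\gamma|^2.$$

Adding $\frac12|z-y'|^2$ and minimizing over $z$ yields $\langle\gamma,y'-y\rangle\le\hat G(y')-\hat G(y)$.

Now expand the inequality $\frac s{1+s}|a+b|^2\le s|a|^2+|b|^2$ with $a=y-w-p\gamma$ and $b=y'-y+p\gamma$. Insert the three estimates and drop the nonpositive term $s(p^2-p)|\gamma|^2$. ∎

Since $\mathcal E\ge0$, we may assume $\Lambda>0$. Consider any sequence of problems and runs with $\rho\to0$, $\rho\ln m\to\Lambda$ and $\kappa\to\infty$. Rescale $F$ and $\alpha$ so that $M=1$ and $\varepsilon_0=\kappa=1/\mu$. It suffices to show

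$$F(x)-F(y_m)=\big(G(x)-G(y_m)\big)+B(y_m)\ \ge\ 2(1-e^{-\Lambda})-o(1).\tag{10}$$

We may assume that the left side is at most $2$. By (4), this gives

$$\sum_{j<m}\Big(\tfrac12|y_{j+1}-y_j|^2+\rho^2\Gamma(y_j)\Big)\le G(x)-G(y_m)\le2.\tag{11}$$

**Comparison points.** Let $y\in\{x,y_m\}$. Its suboptimality $\varepsilon_y$ lies in $[\kappa-2,\kappa]$. Put $l=\sqrt2\,(1-\sqrt{B(y)})_+$ and $D=\|\alpha^\star-y\|$. Let $w_y$ be the point at distance $\min\{l,D\}$ from $y$ towards $\alpha^\star$. If $l\le D$, strong convexity gives

$$F(y)-F(w_y)\ge l\Big(\frac{\varepsilon_y}D+\frac{\mu D}2\Big)-\frac{\mu l^2}2\ge l\sqrt{2\mu\varepsilon_y}-\frac{\mu l^2}2=\sqrt2\,l-o(1).$$

If $l>D$, the left side is $\varepsilon_y$, and the final bound holds by the AM–GM inequality. Combining this with (6),

$$G(y)-G(w_y)\ge\big(1-\sqrt{B(y)}\big)_+^2-o(1),\qquad|w_y-y|^2\le2L.\tag{12}$$

**Starting times.** Let $J=\lceil\rho^{-2}\rceil$, and note that $m/J^2\to\infty$. By (11), there are $j_0\in[0,J)$ and $j_1\in[m-J,m)$ with $\Gamma(y_{j_0})\le2$ and $\Gamma(y_{j_1})\le2$. By Cauchy–Schwarz, $|y_{j_0}-x|^2\le4J$ and $|y_{j_1}-y_m|^2\le4J$.

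Put $p=\rho(1-\rho)$, $\tau_i=J^2+i$ and $h=\lfloor m/2\rfloor$. Then $p^2+p/\tau_i\le\rho^2$. For both $I=h-j_0$ and $I=j_1-h$,

$$\prod_{i<I}(1\pm p/\tau_i)\to e^{\pm\Lambda}.$$

**First half.** Take $w=w_x$. At $y=y_{j_0+i}$ define

$$V_i=(1-p)\big(G(y)-G(w)\big)+p\,\Gamma(y)+\frac{(1-p)\,|y-w|^2}{2(\tau_i-p)}.$$

Apply Lemma 3 with $y'=y_{j_0+i+1}$ and $s=(1-p)/\tau_i$, and bound $\frac12|y'-y|^2$ by (4). After rearranging,

$$V_{i+1}\le\Big(1-\frac p{\tau_i}\Big)V_i-\Big(\rho^2-p^2-\frac p{\tau_i}\Big)\Gamma(y)\le\Big(1-\frac p{\tau_i}\Big)V_i.$$

We have $V_0\le(1-p)(G(x)-G(w))+o(1)$ and $V_{h-j_0}\ge(1-p)(G(y_h)-G(w))$. Since $B(x)=0$, (12) gives

$$G(x)-G(y_h)\ge1-e^{-\Lambda}-o(1).\tag{13}$$

**Second half.** Take $w=w_{y_m}$, and put $b=G(y_m)-G(w)$ and $E_i=G(y_{j_1-i})-G(w)$. Apply Lemma 3 with $y=y_{j_1-i}$, $y'=y_{j_1-i-1}$ and $s=1/\tau_i$, and sum over $i<I$. The terms are bounded as follows.

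- The distances to $w$ telescope and leave at most $|y_{j_1}-w|^2/(2J^2)=o(1)$.
- The squared steps and the terms in $\Gamma$ sum to at most $G(y_{j_1-I})-G(y_m)=E_I-b$, by (4).
- The terms in $\hat G$ telescope to at most $4p$, by (11) and $\Gamma(y_{j_1})\le2$.

Hence $E_I\ge b-\eta+\sum_{i<I}pE_i/\tau_i$ for $0\le I\le j_1$, where $\eta=o(1)$ does not depend on $I$. By induction, $E_I\ge(b-\eta)\prod_{i<I}(1+p/\tau_i)$. With $I=j_1-h$ and (12),

$$G(y_h)-G(y_m)\ge(e^\Lambda-1)\big(1-\sqrt{B(y_m)}\big)_+^2-o(1).\tag{14}$$

Finally, $(e^\Lambda-1)(1-v)_+^2+v^2\ge1-e^{-\Lambda}$ for all $v\ge0$. Adding (13), (14) and $B(y_m)$ proves (10).

### C.2 A Matching Instance

Let $\rho\le1/4$ and $m\ge2$. Define

$$n_j=\min\{j,m-j\},\qquad a_j=\frac{2\rho(1+\rho)}{\max\{1,2n_j-1\}},\qquad E_j=\prod_{i<j}(1-a_i),\qquad T_j=\frac{n_j}{E_j}.$$

We will show that

$$\mathcal E(\theta,m)\le1-\sqrt{E_m}.\tag{15}$$

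This finishes the proof of Theorem 3. Indeed, $\sum_{j<m}a_j=2\rho(1+\rho)(\ln m+O(1))$ and $\sum_{j<m}a_j^2=O(\rho^2)$, so $E_m\to e^{-2\Lambda}$.

**A curve and its supporting vectors.** For $t>0$, define in $L^2(0,\infty)$

$$u_t(r)=\sqrt2\,e^{-r/t},\qquad v_t(r)=\frac{2\sqrt2}t\Big(1-\frac rt\Big)e^{-r/t},$$

and let $u_0=0$. Direct integration gives

$$u_s\cdot u_t=\frac{2st}{s+t},\qquad v_s\cdot u_t=\frac{4st}{(s+t)^2}\le1,\qquad\|v_s\|^2=\frac2s.\tag{16}$$

We identify the span of $u_{T_1},\dots,u_{T_{m-1}}$ with a Euclidean space.

**Instance.** Take $K\beta=1$, $f=0$ and $\mu=1/\kappa$. Only one node holds data. Choose unit vectors $c_1,\dots,c_L\in\mathbb R^2$ with sum zero, and a unit vector $e_0$ orthogonal to all $u_{T_j}\otimes c_\ell$. GPU $\ell$ holds:

- a variable $\xi$ with column $e_0/\sqrt L$ and regularizer $\frac\mu2\xi^2-b\xi$, where $b=\sqrt{2(1+\mu)}$;
- for $0<j<m$, a variable $\alpha_j\ge0$ with column $s\sqrt{2\rho/L}\;u_{T_j}\otimes c_\ell$ and regularizer $s\alpha_j+\frac\mu2\alpha_j^2$.

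Here $s>0$ is independent of $\mu$ and small enough that $\|A\|=1$, so $M=1$.

All GPUs start at zero and make the same updates. The columns of the second kind then cancel in the shared vector. Use the coordinates $z=1-(1+\mu)\xi/b$ and $\omega_j=s\alpha_j$. Up to a constant, subproblem (2) for a move from $(z,\omega)$ to $(z',\omega')$ is

$$z'^2+\sum_j\omega'_j+\rho\,\Big\|\sum_j(\omega'_j-\omega_j)u_{T_j}\Big\|^2+\frac{\mu}{2s^2}\|\omega'\|^2.\tag{17}$$

**The run.** At time $0$ we have $z=1$ and $\omega=0$. At time $j$ with $0<j<m$, set $z=0$ and $\omega_j=E_j$, with all other entries of $\omega$ zero. At time $m$, set $z=\sqrt{E_m}$ and $\omega=0$. Thus $z^2+\sum_i\omega_i=E_j$ at every time $j$.

We verify (3) strictly with the last term of (17) removed. That term is nonnegative and tends to zero along this finite run as $\mu\to0$, so (3) then holds for all large $\kappa$. We need

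$$a_jE_j>\rho\,\|E_{j+1}u_{T_{j+1}}-E_ju_{T_j}\|^2+\rho^2\Delta_j,\tag{18}$$

where $\Delta_j$ is the largest possible decrease of the subproblem at time $j$.

For $j=0$ we have $\Delta_0=1$. The right side of (18) is $\rho E_1+\rho^2$, which is less than $a_0$.

For $j\ge1$, write $n,a,E,T$ for the values at time $j$ and $n',E',T'$ for those at time $j+1$. For any $\omega'\ge0$, put $U=\sum_i(\omega'_i-\omega_i)u_{T_i}$. By (16), $\sum_i\omega'_i\ge E+v_T\cdot U$. Minimizing $v_T\cdot U+\rho\|U\|^2$ over $U$ gives

$$\Delta_j\le\frac{\|v_T\|^2}{4\rho}=\frac E{2\rho n}.$$

Again by (16), and since $E'\le E$ and $n'\in\{n-1,n,n+1\}$,

$$\|E'u_{T'}-Eu_T\|^2=\frac{EE'(n-n')^2+nn'(E-E')^2}{nE'+n'E}\le\frac E{2n-1}+na^2E.$$

So the right side of (18) is strictly less than $E\,[2\rho+4\rho^3(1+\rho)^2]/(2n-1)$. This is at most $aE$, because $2\rho(1+\rho)^2\le1$. Hence (18) holds.

The round ends with $\omega=0$ and $\xi=(1-\sqrt{E_m})\,b/(1+\mu)$, while the minimizer has $\omega=0$ and $\xi=b/\mu$. Therefore

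$$\frac{\varepsilon_1}{\varepsilon_0}=\Big(1-\frac{1-\sqrt{E_m}}{1+\kappa}\Big)^2$$

for all large $\kappa$, which proves (15). ∎

**Remark 2.** Suppose instead that the round ends at the minimizer $y$ of $G$. In the normalization of Appendix C.1, (12) gives $G(x)-G(y)\ge1-o(1)$ and $B(y)\ge1-o(1)$, so the efficiency is at least $1$. On the instance above, exact minimization gives $z=0$ and $\varepsilon_1/\varepsilon_0=(1-1/(1+\kappa))^2$. Exact node solves therefore have efficiency exactly $1$.
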